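\documentclass[conference, letterpaper, onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fib}{\mathrm{fib}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Optimal Locally Private Distribution Estimation\\ at Fisher's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reporting one of $v$ values takes $\lceil\log_2 v\rceil$ bits even without privacy. Locally private protocols with exactly optimal error were known to match this cost only when a suitable block design happens to exist, and the best general bound was about $2\log_2 v$ bits. We prove that, at every fixed privacy level, exactly optimal error can be achieved with $v+o(v)$ outputs and no shared randomness. The communication complexity of optimal estimation is therefore exactly $\lceil\log_2 v\rceil$ bits for all $v$ outside a set of density zero. One further bit suffices for every large $v$, and is necessary when $v$ is a large power of two. Behind this is a theorem on block designs with repeated blocks: Fisher's inequality for the number of distinct blocks is asymptotically sharp for every block size $k$ with $k/v$ bounded away from $0$ and $1$.
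\end{abstract}

\section{Introduction}

Local differential privacy (LDP) allows a server to learn about a population from reports that each user has randomised in advance. The least error with which a discrete distribution can be learned in this way is known exactly. This paper determines how long the reports must be for that error to be reached.

\begin{definition}[Local differential privacy~\cite{klnrs}]
A \emph{local randomiser} with $v$ inputs and $b$ outputs is a $b\times v$ transition probability matrix $Q$, where $Q_{yx}$ is the probability of reporting $y$ on input $x$. It is \emph{$\eps$-LDP} if $Q_{yx}\le e^\eps Q_{yx'}$ for all $y,x,x'$.
\end{definition}

\begin{definition}[Optimal protocol]\label{defopt}
Each of $n$ users draws an independent sample from a distribution $\mu$ on $[v]$ and passes it through $Q$. A \emph{protocol} consists of $Q$ and an estimator $\hat\mu$ computed from the $n$ reports. It is \emph{optimal} if it is unbiased and minimises $\sup_\mu\E\|\hat\mu-\mu\|_2^2$ among all unbiased $\eps$-LDP protocols. We write $b^*(v,\eps)$ for the least number of outputs of an optimal protocol, so that the communication complexity of optimal estimation is $\lceil\log_2 b^*(v,\eps)\rceil$ bits.
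\end{definition}

There is no shared randomness in this model, and our results hold for every $n$. Optimal protocols are also asymptotically minimax, with the exact constant, when biased estimators are allowed~\cite{yb19,park}. Any protocol that can identify $\mu$ has $b\ge v$.

Park et al.~\cite{park} showed that balanced incomplete block designs (BIBDs) with the right block size give optimal protocols. Gentle~\cite{gentle} proved a converse for transition matrices with two distinct entries, and concluded that optimal error and optimal communication can be had together only through symmetrical BIBDs, for which $b=v$. These designs are scarce. However, optimality permits different rows of $Q$ to be scaled differently~\cite{pan}, which leads to a larger class of objects.

\begin{definition}[Weighted design]
A \emph{weighted $(v,k)$-design} is a probability distribution on the $k$-subsets of $[v]$ under which every point is covered with probability $k/v$ and every pair with probability $k(k-1)/(v(v-1))$. Its \emph{blocks} are the subsets of positive probability.
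\end{definition}

A weighted design with rational weights is the same as a BIBD with repeated blocks. For $0<k<v$, Fisher's inequality says that there are at least $v$ distinct blocks. In Theorem~\ref{thmdesign} we prove that this bound is asymptotically attained, with no arithmetic condition on the parameters: \emph{whenever $k/v$ is bounded away from $0$ and $1$, there is a weighted $(v,k)$-design with $v+o(v)$ blocks.} Theorem~\ref{thmldp} draws the consequence for privacy: \emph{for every fixed $\eps$ and almost every $v$, an optimal private report is no longer than the raw value.}

The proof divides almost all of the points into groups of a common size $q$, called fibres, where $q$ grows faster than any power of $\log v$. Section~\ref{secsquare} builds $v+o(v)$ blocks whose second moments are exactly right in every direction orthogonal to the fibre-constant vectors. What remains is a problem on about $v/q$ points, where logarithmic losses are harmless. Section~\ref{seccomplete} solves that problem exactly.

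\section{Prior work}

Subset Selection~\cite{wang,yb18} reports a $k$-subset of the domain, with $k\approx v/(e^\eps+1)$. It is optimal for all $v$ and $\eps$~\cite{yb19,chai}, but has $\binom vk$ outputs. Hadamard Response~\cite{asz} and Projective Geometry Response~\cite{fnnt} have short reports, and are exactly optimal only for special parameters. Park et al.~\cite{park} placed these protocols in the framework of block designs. Where no small BIBD is available, they relax the design and accept a larger error. Paterson and Stinson~\cite{ps} give a combinatorial account of this line of work.

The closest result to ours is due to Pan~\cite{pan}, whose Weighted Subset Selection is optimal with at most $\binom v2+1$ outputs, and who leaves the minimum communication open. The corresponding question for designs is much older. Foody and Hedayat~\cite{fh}, Wynn~\cite{wynn}, and Hedayat and Li~\cite{hl} studied how few distinct blocks a BIBD or a sampling plan can have. To our knowledge, the quadratic bound obtained by counting equations is the best published one that holds for all $v$ at an arbitrary fixed density $k/v$.

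Our construction draws on several existing ideas. The sets in Lemma~\ref{lemfunction} are unions of lines of a spread, as in Dillon's work~\cite{dillon}. Assembling complementary functions into one orthogonal matrix through anticommuting matrices is the method of Seberry~\cite{seberry} and Craigen~\cite{craigen} for Hadamard matrices. That method negates its ingredients, which is impossible for sets of density other than $1/2$, so we produce the signs from quadratic Gauss sums instead. We enlarge the resulting matrix with a generalised form of Paley's conference matrix~\cite{paley}. The completion combines trades~\cite{hl} with the absorbing strategy used in existence proofs for designs~\cite{keevash}.

\section{Optimal protocols and weighted designs}

We first record the link between protocols and designs. The argument follows~\cite{kov,chai,pan}. Write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm. For $B\subseteq[v]$ put
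\[
s_B=\frac{(e^\eps-1)(v\one_B-|B|\one)}{v+|B|(e^\eps-1)},\qquad
|s_B|^2=\tau(|B|),\qquad
\tau(j)=\frac{v(e^\eps-1)^2j(v-j)}{(v+j(e^\eps-1))^2}.
\]
An integer $k$ maximising $\tau$ is an \emph{optimal size}. Since $\tau$ is unimodal with its peak at $v/(e^\eps+1)$, an optimal size is the floor or ceiling of that number.

\begin{lemma}\label{lemldp}
Let $k$ be an optimal size.
\begin{enumerate}
\item Every unbiased protocol has $b\ge v$.
\item A weighted $(v,k)$-design with $b$ blocks gives an optimal protocol with $b$ outputs.
\item If $b^*(v,\eps)=v$, there are sets $B_1,\dots,B_v$, each of an optimal size, with $\ip{s_{B_i}}{s_{B_j}}=-\tau(k)/(v-1)$ for $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Unbiasedness makes $\mu\mapsto Q\mu$ injective, which gives the first claim.

Discard zero rows, let $\nu_y$ be the average of row $y$, and write that row as $\nu_y(\one+s_y)$. The Fisher information at the uniform distribution is $\mathcal I=\sum_y\nu_ys_ys_y^\top$, acting on $\one^\perp$. By the Cram\'er--Rao inequality, $n$ times the risk there is at least $\tr\mathcal I^{-1}\ge(v-1)^2/\tr\mathcal I$. Each row is proportional to a point of the cube $[1,e^\eps]^v$, so $s_y$ is a convex combination of the vectors $s_B$. Hence $|s_y|^2\le\tau(k)$, with equality only if $s_y=s_B$ for a set of optimal size. The worst-case risk is thus at least $M/n$, where $M=(v-1)^2/\tau(k)$.

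Let $\theta=\tau(k)/(v-1)$. A weighted design $(w_B)$ satisfies $\sum w_Bs_B=0$ and $\sum w_Bs_Bs_B^\top=\theta I$ on $\one^\perp$. So $Q_{Bx}=w_B(1+s_B(x))$ is an $\eps$-LDP randomiser. The average of $\one/v+s_B/\theta$ over the reported blocks is unbiased and has risk $(M-|\mu-\one/v|^2)/n$. This proves the second claim, and the uniform distribution on $k$-sets shows that $M/n$ is always attained.

For an optimal protocol the inequalities above are therefore equalities, and $\mathcal I=\theta I$. If $b=v$, the vectors $\sqrt{\nu_y}\,(1,s_y/\sqrt\theta)\in\R\oplus\one^\perp$ are the rows of a square matrix with orthonormal columns. The rows are then orthogonal, which is the third claim.
\end{IEEEproof}

The bound $b\ge v$ is not always attained. The last step of the next proof is the classical obstruction to symmetrical designs on $2^j$ points~\cite{mann}.

\begin{proposition}\label{proptwo}
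For fixed $\eps>0$ and every sufficiently large power of two $v$, we have $b^*(v,\eps)>v$.
\end{proposition}

\begin{IEEEproof}
Otherwise Lemma~\ref{lemldp} gives $v$ sets such that two of sizes $i,j$ meet in
\[
\lambda(i,j)=\frac{ij}{v}-\frac{\sqrt{i(v-i)j(v-j)}}{v(v-1)}
\]
points. If two sizes $k,k+1$ occur, then $\lambda(k,k+1)$ is an integer, and so is one of $\lambda(k,k)$ and $\lambda(k+1,k+1)$. But each of the latter differs from the former by $1/(e^\eps+1)+o(1)$. So there is a single size $k$, and $\lambda=k(k-1)/(v-1)$ is a positive integer.

The squared determinant of the incidence matrix is $k^2(k-\lambda)^{v-1}$, so $k-\lambda=u^2$ for a positive integer $u$. As $u^2(v-1)=k(v-k)$, the numbers $u$ and $k$ have the same $2$-adic valuation $a$. Now $(k-u)(k+u)=\lambda v$ is divisible by $2^av$, and one factor has valuation exactly $a+1$. The other is a positive multiple of $v/2$. Hence $k+\sqrt k\ge v/2$, which is false for large $v$.
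\end{IEEEproof}

Besides textbook inequalities, the construction uses three known results.

\begin{theorem}\label{thmtools}
The following hold with absolute constants.
\begin{enumerate}
\item Let $u_t$ be vectors of norm at most $1$ and let $\kappa_t\in[0,1]$. There are random $\xi_t\in\{0,1\}$ such that $Y=\sum_t(\xi_t-\kappa_t)u_t$ satisfies $\E e^{\ip aY}\le e^{O(|a|^2)}$ for all $a$~\cite[Theorem 1.3]{bdgl}.
\item For powers of two $2\le D\le e^{\sqrt{\log x}}$, the von Mangoldt weighted count of prime powers $P\le x$ with $P\equiv1\pmod D$ is $2x/D+O(xe^{-c_0\sqrt{\log x}})$, where $c_0>0$~\cite[Chapter 20]{davenport}. (There is no exceptional term, as real characters modulo $D$ have conductor dividing $8$.)
\item Let $y\in\R^d$ be random, with $|y|^2\le A$ and $\|\E yy^\top\|\le2$. For $L\ge A\log 2d$, there are $L$ points in its support, possibly repeated, over which the average of $yy^\top$ is within $O(\sqrt{A\log(2d)/L})$ of $\E yy^\top$ in operator norm. This follows from the matrix Bernstein inequality~\cite{tropp}.
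\end{enumerate}
\end{theorem}

\section{Nearly square partial designs}\label{secsquare}

From now on $0<\gamma\le1/4$ is fixed, $p=k/v\in[\gamma,1/2]$, and $\sigma^2=p(1-p)$. Let $K\ge8$ be a power of two, to be chosen at the end in terms of $\gamma$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $\gamma$ alone and \emph{not on $K$}. We take $v$ large in terms of $\gamma$ and $K$, and $o(1)$ refers to $v\to\infty$, uniformly in $k$. Put
\[
h=\lfloor(\log v)^{1/3}\rfloor,\qquad q=4^{\lfloor h^{1/(3K)}\rfloor},\qquad
G=\F_q\times\F_q\times\F_K,\qquad\Lambda=\F_q\times\{0\}\times\{0\}.
\]
Thus $|G|=Kq^2\le2^h=v^{o(1)}$. On a field of characteristic two, let $\psi(x)=(-1)^{\operatorname{Tr}x}$. For a character $\chi$, let $\widehat g(\chi)=\sum_xg(x)\chi(x)$.

We will construct a short list of functions on $G$ whose average power spectrum is flat on the characters that are nontrivial on $\Lambda$. We then assemble them into a nearly square matrix, and finally round the few entries that are not $0$ or $1$.

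\begin{lemma}\label{lemsubset}
Let $r\ge2$ be a power of two and $t$ an integer with $\gamma/2\le t/r\le1-\gamma/2$. There is a random $t$-subset of $[r]$ containing each point with probability $t/r$, on a probability space with $O(\log r)$ atoms. Each atom has probability a power of two and at least $\Omega(1/r)$.
\end{lemma}

\begin{IEEEproof}
Let $J\in[4/\gamma,8/\gamma)$ be a power of two. A vector $z\in[0,1]^r\cap J^{-1}\mathbb Z^r$ with sum $t$ is an average of $J$ indicators of $t$-sets: list each point $x$ consecutively $Jz_x$ times, and deal the list cyclically into $J$ sets.

Start from $y_0=(t/r)\one$. Suppose $y_i$ has sum $t$ and $\|y_i-y_0\|_\infty\le1/J$. Round the coordinates of $2y_i-y_0\in[0,1]^r$ up or down to multiples of $1/J$, preserving the sum, and call the result $z_i$. Then $y_{i+1}=2y_i-z_i$ has the same two properties. For $\ell=\log_2r$ we have $y_\ell\in J^{-1}\mathbb Z^r$ and $y_0=\sum_{i<\ell}2^{-i-1}z_i+2^{-\ell}y_\ell$. Decompose each term into $J$ sets.
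\end{IEEEproof}

\begin{lemma}\label{lemfunction}
There is a random function $f\colon G\to[0,1]$, on a space with at most $h$ atoms whose probabilities are powers of $4$ and at least $4^{-h}$, with the following properties. Write $\mathcal E(\chi)=\E[\widehat{f-p}(\chi)^2]/|G|$.
\begin{enumerate}
\item Every outcome $f$ has average $p$. It is constant on a union of four cosets of $\Lambda$, called its \emph{free set}, with a value $\kappa\in[1/4,3/4]$. Elsewhere it takes values in $\{0,1\}$.
\item If $\chi$ is trivial on $\Lambda$, then $\mathcal E(\chi)=O(1/K)$.
\item For all other $\chi$, $\mathcal E(\chi)$ equals a common value $\eta=\sigma^2(1+1/q)+O(1/(Kq))$, and $\eta|G|$ is an integer.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $S\subseteq\F_r$, with $r$ a power of two, and for $\alpha\ne0$,
\begin{equation}\label{eqspread}
\sum_{x_2\ne0,\ x_1/x_2\in S}\psi(\alpha x_1+\beta x_2)=r\one_S(\beta/\alpha)-|S|.
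\end{equation}
Adjoin the line $x_2=0$ to this set when $0\in S$. Then \eqref{eqspread} is unchanged, and the coefficient at $\alpha=0$, $\beta\ne0$ is $r\one_S(0)-|S|$. Take $r=\sqrt q$, draw $S$ of size $t_*=\lfloor p\sqrt q\rfloor$ from Lemma~\ref{lemsubset}, and identify $\F_r^2$ with the additive group of $\F_q$. We obtain a random set $S^*\subseteq\F_q$ of size $pq+O(\sqrt q)$. Each of its nontrivial Fourier coefficients has mean zero and variance $t_*(\sqrt q-t_*)$.

Choose an integer $t$ with $|(q-1)t+(K-4)pq+2q-pKq^2|\le q/2$, so that $t=pKq+O(1)$. Split it as evenly as possible into integers $t_y=pq+O(1)$, for $y\in\F_K$. Draw $t_y$-sets $S_y\subseteq\F_q$ from Lemma~\ref{lemsubset}, and copies $S_y^*$ of $S^*$, all independently. Fix a four-element set $Y\subseteq\F_K$ and put
\[
f_0(x_1,x_2,y)=\begin{cases}
\one_{S_y}(x_1/x_2),&x_2\ne0,\\
\one_{S_y^*}(x_1),&x_2=0,\ y\notin Y,\\
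\kappa,&x_2=0,\ y\in Y.
\end{cases}
\]
Here $\kappa$ is chosen, for each outcome, to make the average equal to $p$. The choice of $t$ gives $|\kappa-1/2|\le1/8+o(1)$.

Write characters of $G$ as $(\alpha,\beta,\omega)$, with $\alpha,\beta\in\F_q$ and $\omega$ a character of $\F_K$. Those trivial on $\Lambda$ have $\alpha=0$. If $\alpha\ne0$, then by \eqref{eqspread} the Fourier coefficient of $f_0$ is a sum of independent centred terms. Its second moment is
\[
\sum_yt_y(q-t_y)+(K-4)t_*(\sqrt q-t_*)=K\sigma^2q^2+K\sigma^2q+O(q),
\]
whatever the character. We define $\eta|G|$ to be this integer.

For $\alpha=0$, consider the sums of $f_0-p$ over cosets of $\Lambda$. They equal $t_y-pq=O(1)$ for all $x_2\ne0$. They are $O(q)$ on the four free cosets, and $O(\sqrt q)$ on the remaining $K-4$. So the coefficient of $f_0-p$ is $O(q)$ if $\beta\ne0$, and $O(Kq)$ if $\beta=0$.

A random shear disperses these large coefficients. Fix an additive surjection $\pi\colon\F_q\to\F_K$. Choose $c$ independently and uniformly from $K^2$ fixed elements of $\F_q$, and set
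\[
f(x_1,x_2,y)=f_0(x_1,x_2,y+\pi(cx_2)).
\]
If $\omega(\pi(x))=\psi(\lambda_\omega x)$, then $\widehat f(\alpha,\beta,\omega)=\widehat{f_0}(\alpha,\beta+c\lambda_\omega,\omega)$. This preserves the first and third properties. For a nontrivial character with $\alpha=0$, at most one $c$ has $\beta+c\lambda_\omega=0$. The second moment there is $O(q^2)+O(K^2q^2)/K^2=O(|G|/K)$. At the trivial character it is zero.

There are at most $K^2(O(\log q))^{2K}=o(h)$ atoms, with probabilities powers of two and at least $q^{-O(K)}$. Splitting some atoms in half makes all probabilities powers of four.
\end{IEEEproof}

For $g\colon G\to\R$, let $[g]$ be the $G\times G$ matrix with entries $g(x+x')$. We call such a matrix a \emph{tile}. Every character $\chi$ is an eigenvector of $[g]$, with eigenvalue $\widehat g(\chi)$. Translating $g$ by $t\in G$ multiplies this eigenvalue by $\chi(t)$.

Stacking the tiles of several functions would average their spectra, but would multiply the number of rows. The next lemma performs the same averaging at almost no cost, using only translations.

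\begin{lemma}\label{lemarray}
Let $g_1,\dots,g_s\colon G\to\R$ have sum zero, and let $w_i=4^{-a_i}$ sum to one, with $s\le h$ and integers $a_i\le h$. For every integer $n_2\in[\sqrt v,v]$ there is a matrix $Z$ of $n_1\times n_2$ tiles, with $n_2\le n_1\le(1+O(h2^{-h}))n_2$, such that
\[
Z^\top Z=n_0\,I_{n_2}\otimes\sum_iw_i[g_i]^2
\]
for an integer $n_0=n_1-v^{o(1)}$. Every tile is that of a translate of some $g_i$, except for zero tiles, called \emph{holes}. Each row and column of tiles has at most $v^{o(1)}$ holes.
\end{lemma}

\begin{IEEEproof}
We define two families of matrices with entries in $G$. Applying a nontrivial character $\chi$ to the entries turns them into real matrices $A_i$ and $B_i$. The identities we prove hold for every such $\chi$.

\emph{Commuting matrices.} Partition $\F_2^{4h}$ into affine subspaces $C_i$ of size $w_i16^h$, using a prefix code. Identify $C_i$ affinely with the plane over a field of order $2^{2h-a_i}\ge|G|$. Let $\pi_i$ be an additive surjection from that field onto $G$, and put $\phi_i(x,y)=\pi_i(xy)$. Let $A_i$ have entry $\chi(\phi_i(\alpha+\alpha'))$ in position $(\alpha,\alpha')$ if $\alpha+\alpha'\in C_i$, and zero otherwise. These are convolution matrices on $\F_2^{4h}$, so they are symmetric and commute. For $\lambda\ne0$, all Fourier coefficients of $\psi(\lambda xy)$ are $\pm\sqrt{|C_i|}$. Hence $A_i^2=w_i16^hI$.

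\emph{Anticommuting matrices.} Let $\F$ be the field of order $4^h$ and $\pi\colon\F\to G$ an additive surjection. Then $\chi(\pi(x))=\psi(\lambda x)$ for some $\lambda\ne0$. For $a,d\in\F$, put $P_{a,d}(x,y)=ax^2+xy+dy^2$. Let $H_{a,d}$ be the matrix on $\F^2$ with entries $\chi(\pi(P_{a,d}(z+z')))$. Its eigenvalues, indexed by $(u,w)\in\F^2$, are
\begin{equation}\label{eqgauss}
\sum_{x,y}\psi\big(\lambda(P_{a,d}(x,y)+ux+wy)\big)=4^h\,\psi(ad)\,\psi\big(\lambda P_{a,d}(w,u)\big).
\end{equation}
To see this, shift $(x,y)$ by $(w,u)$, which removes the linear terms and extracts the last factor. Since $\psi(\lambda ax^2)=\psi(\sqrt{\lambda a}\,x)$, the sum over $x$ then forces $y^2=a/\lambda$. Crucially, the sign $\psi(ad)$ does not depend on $\chi$. By \eqref{eqgauss},
\[
H_{a,d}H_{a',d'}=16^h\,\psi(ad+a'd')\,\Delta_{a+a',\,d+d'},
\]
where the matrix $\Delta$ depends only on $\chi$ and its subscripts, and $\Delta_{0,0}=I$.

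Write $a$ and $d$ in dual bases, as vectors in $\F_2^h\times\F_2^h$, so that $\psi(ad)=(-1)^{a\cdot d}$. Let $e_i$ be the standard basis of $\F_2^h$ and $u_i=e_1+\dots+e_{i-1}$. Let $B_i$ be the matrix whose submatrix in position $(r,c)\in\F_2^h\times\F_2^h$ is $H_{(r,u_i),(c+e_i,c)}$. The submatrix of $B_i^\top B_j$ in position $(c,c')$ is
\[
16^h\,(-1)^{u_i\cdot c+u_j\cdot c'}\,\Delta_{(0,u_i+u_j),\,(c+c'+e_i+e_j,\,c+c')}\sum_r(-1)^{r\cdot(c+c'+e_i+e_j)}.
\]
This vanishes unless $c+c'=e_i+e_j$. In that case, exchanging $i$ and $j$ multiplies it by $(-1)^{(u_i+u_j)\cdot(e_i+e_j)}$, which is $-1$ for $i\ne j$. Hence
\[
B_i^\top B_i=32^hI,\qquad B_i^\top B_j+B_j^\top B_i=0\quad(i\ne j).
\]
Taking $u=w=0$ in \eqref{eqgauss} and summing over $r$ also shows that the columns of $B_i$ with $c\ne e_i$ have sum zero.

\emph{A square array.} Let $D=2^{9h}$. Form a $D\times D$ array $W$ of tiles, with rows $(\alpha,r,z)$ and columns $(\alpha',c,z')$. Where $\alpha+\alpha'\in C_i$, place the tile of $g_i$ translated by
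\[
\phi_i(\alpha+\alpha')+\pi\big(P_{(r,u_i),(c+e_i,c)}(z+z')\big).
\]
On the component of a nontrivial character $\chi$, this array acts as $\sum_i\widehat{g_i}(\chi)A_i\otimes B_i$. On the trivial component it is zero. The cross terms in $W^\top W$ cancel, giving $W^\top W=D\,I\otimes\sum_iw_i[g_i]^2$. Now delete the columns of tiles with $c\in\{e_1,\dots,e_s\}$. There remain $D'\ge(1-h2^{-h})D$ columns, and in each of them the tiles add up to the zero matrix.

\emph{Reaching the required size.} Let $x=n_2/D'$. Since $2^{-10h}$ is much larger than $e^{-c_0\sqrt{\log x}}$, Theorem~\ref{thmtools}(2) gives a prime power $P\equiv1\pmod D$ in $[x,(1+2^{-h})x]$. Fix a surjective homomorphism $\ind\colon\F_P^\times\to\mathbb Z_D$. Let $W_j$ be $W$ with its rows of tiles shifted cyclically by $j$, so that $\sum_jW_j=0$.

Form an array with rows $\alpha\in\F_P\cup\{\infty\}$ and columns $\beta\in\F_P$. Its entry is $W_0$ if $\alpha=\infty$, zero if $\alpha=\beta$, and $W_{\ind(\alpha-\beta)}$ otherwise. For $\beta\ne\beta'$, the ratio $(\alpha-\beta)/(\alpha-\beta')$ runs once through $\F_P^\times$ as $\alpha$ runs through the rows other than $\beta,\beta'$. As $W_j^\top W_{j'}$ depends only on $j-j'$, distinct columns of the array are orthogonal. Each column has Gram matrix $PW^\top W$. Keep $n_2$ columns of tiles, and take $n_0=PD$ and $n_1=(P+1)D$.
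\end{IEEEproof}

Apply Lemma~\ref{lemarray} to the outcomes of $f-p$, with $n_2=\lfloor(v-q^4)/|G|\rfloor$. Identify the columns of $Z$ with $n_2|G|$ of the points of $[v]$, and let $R$ be the set of remaining points. Then $q^4\le|R|\le2q^4$. The cosets of $\Lambda$ divide the points outside $R$ into \emph{fibres} of size $q$. Let $\Pi$ be the orthogonal projection of $\R^v$ that averages over each fibre and fixes the coordinates in $R$.

\begin{proposition}\label{propmain}
There is a zero-one matrix $X$ with $b_1=n_1|G|$ rows, $v$ columns and all row sums $k$, such that
\begin{equation}\label{eqflat}
X^\top X=n_0|G|\eta\,(I-\Pi)+\Pi X^\top X\Pi.
\end{equation}
Moreover, let $x$ be a uniformly random row, let $a_0\in\R$, and let $a=\Pi a$ have parts $a_R$ on $R$ and $a_\fib$ on the fibres. If $a_0^2+|a_R|^2+q|a_\fib|^2=1$, then
\begin{equation}\label{eqquiet}
\E\big(a_0+\ip a{x-p\one}/\sigma\big)^2=a_0^2+|a_R|^2+O(1/(Kq)).
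\end{equation}
\end{proposition}

\begin{IEEEproof}
Add $p$ to every entry of $Z$ outside the holes, and leave the holes zero. A tile in position $(r,c)$ that is not a hole now has zero-one entries, except for $4q$ free entries per row with a common value $\kappa_{rc}$. We replace this value by a bit $\xi_{rc}$. We also append a vector $z_r\in\{0,1\}^R$ to all rows in the $r$th row of tiles. This defines $X$.

Identity \eqref{eqflat} holds for any such choices. The alterations are constant on fibres, so $X(I-\Pi)=Z(I-\Pi)$, with $Z$ extended by zero on $R$. By Lemma~\ref{lemfunction}(3), this matrix has Gram matrix $n_0|G|\eta(I-\Pi)$. Its columns sum to zero over each $\Lambda$-coset of rows, while the columns of $X\Pi$ are constant there. So the cross terms vanish.

\emph{Choice of $z_r$.} Let $o_r$ be the number of non-free ones outside $R$ in any row of the $r$th row of tiles. Independently for each $r$, draw $z_r$ with independent Bernoulli$(p)$ coordinates, conditioned on $\ip\one{z_r}\equiv k-o_r\pmod{4q}$. Every $4q$th root of unity $\zeta\ne1$ has $|1-p+p\zeta|\le e^{-\Omega(1/q^2)}$, and $|R|\ge q^4$. By Fourier inversion modulo $4q$, the conditioning changes the law of any two coordinates by $e^{-\Omega(q^2)}$. By Hoeffding's inequality, we can fix the $z_r$ so that all their empirical first and second moments are within $v^{-1/3}$ of expectation. Then $\varphi_R=a_0+\ip{a_R}{x-p\one}/\sigma$ satisfies
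\begin{equation}\label{eqR}
\E\varphi_R^2=a_0^2+|a_R|^2+O(q^{-2}).
\end{equation}

\emph{Choice of $\xi_{rc}$.} Apply Theorem~\ref{thmtools}(1), over the positions that are not holes, to the vectors
\[
\frac1{\sqrt3}\Big(e_{rc},\ e_r,\ e_c\otimes\frac{(1,z_r)}{\sqrt{|R|+1}}\Big).
\]
Put $\delta_{rc}=\xi_{rc}-\kappa_{rc}$, with $\delta_{rc}=0$ at holes, and let $\Phi_{rc}\subseteq G$ be the free set of the tile. With probability $1-o(1)$, for all $r$, $c$, $u\in R$ and characters $\chi$,
\begin{gather}
\Big|\sum_c\delta_{rc}\Big|,\quad\Big|\sum_r\delta_{rc}\Big|,\quad\Big|\sum_r\delta_{rc}z_r(u)\Big|\ \le\ v^{o(1)},\label{eqsums}\\
\big\|\big(\delta_{rc}\widehat{\one_{\Phi_{rc}}}(\chi)\big)_{r,c}\big\|=O(q\sqrt{n_1}).\label{eqnorm}
\end{gather}
The first line is a union bound. For the second, the Fourier coefficients have size at most $4q$, so the bilinear form at fixed unit vectors is subgaussian with parameter $O(q)$. We take a union bound over the $|G|$ characters and over at most $9^{n_1+n_2}$ pairs of points from $1/4$-nets of the two spheres.

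For the row sums of $X$ to be $k$, we need $\sum_c\xi_{rc}$ to equal the integer $(k-o_r-\ip\one{z_r})/(4q)$. Every outcome of $f$ has average $p$, so this integer is within $v^{o(1)}$ of $\sum_c\kappa_{rc}$. It thus suffices to flip at most $j=v^{o(1)}$ bits in each row of $\xi$. Each row has at least $n_2/5$ bits of each value, and at any time at most $n_2/10$ columns have received $20j$ flips. So we can flip greedily, using no column more than $20j$ times. A matrix with absolute row and column sums at most $v^{o(1)}$ has norm at most $v^{o(1)}$, so \eqref{eqsums} and \eqref{eqnorm} survive.

\emph{Proof of \eqref{eqquiet}.} Let $\varphi_\fib=\ip{a_\fib}{x-p\one}/\sigma$. On the fibres, the centred matrix $X-p\one\one^\top$ is the sum of $Z$, the array of tiles $\delta_{rc}[\one_{\Phi_{rc}}]$, and the entries $-p$ in the holes. By Lemma~\ref{lemfunction}(2), $|Za_\fib|^2=O(b_1/K)|a_\fib|^2$. By \eqref{eqnorm}, the second matrix has squared norm $O(q^2n_1)=O(b_1/K)$. The third has norm at most $v^{o(1)}$. Hence $\E\varphi_\fib^2=O(1/(Kq))$.

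Finally, $\varphi_R$ is constant on each row of tiles. Within tile $(r,c)$, every column of the centred matrix has average $4\delta_{rc}/(Kq)$, or $-p$ at a hole. So \eqref{eqsums} gives $|\E\varphi_R\varphi_\fib|\le v^{o(1)}\|a_\fib\|_1/n_1\le v^{-1/2+o(1)}$. Together with \eqref{eqR}, this proves \eqref{eqquiet}.
\end{IEEEproof}

\section{Completion of partial designs}\label{seccomplete}

The remaining blocks will be unions of fibres and points of $R$. We therefore contract each fibre to a \emph{heavy} point of mass $q$, and regard the points of $R$ as \emph{light} points of mass $1$. Let $H$ be the set of heavy points, $N=|H|\le v/q$, and $U=H\cup R$. Let $m\in\R^U$ be the vector of masses. The available blocks form the set
\[
\mathcal B=\{x\in\{0,1\}^U:\ip mx=k\}.
\]
Call a symmetric $U\times U$ matrix $T$ \emph{admissible} if $Tm=k\diag T$, and define its \emph{weight} as $\wt T=m^\top Tm/k^2$. For $x\in\mathcal B$, the matrix $xx^\top$ is admissible of weight one.

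Let $V=\{a\in\R^U:\sum_{u\in H}a_u=0\}$. On the hyperplane $\ip mx=k$, which contains $p\one$, every linear form can be written uniquely as
\[
\varphi(x)=a_0+\ip a{x-p\one}/\sigma,\qquad(a_0,a)\in\R\oplus V.
\]
We use $(a_0,a)$ as Euclidean coordinates on linear forms. A symmetric matrix $T$ is a bilinear form on this space, with $(xx^\top)(\varphi,\varphi)=\varphi(x)^2$. Write $\|T\|_*$ for its operator norm in these coordinates, and $I_*$ for the form $a_0^2+|a|^2$.

The form $x_u$ has coordinates $(p,\sigma\tilde e_u)$, where $\tilde e_u=e_u$ for light $u$ and $\tilde e_u=e_u-m/(qN)$ for heavy $u$. We have $|\tilde e_u-e_u|=o(1)$. In particular, the entries of any $T$ are $O(\|T\|_*)$.

We first show that matrices near $I_*$ can be approximated by few blocks, and then that a small enough rational error can be removed.

\begin{lemma}\label{lemapprox}
There is $\rho>0$, depending only on $\gamma$, with the following property. Let $L=\lceil N\log^2v\rceil$. If $T$ is admissible of weight one and $\|T-I_*\|_*\le\rho$, then some average $A$ of $L$ matrices $xx^\top$, $x\in\mathcal B$, has $\|A-T\|_*\le\rho/8$.
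\end{lemma}

\begin{IEEEproof}
Write $T(\varphi,\varphi)=a_0^2+|a|^2+2a_0\ip\beta a+a^\top Ca$, where $\beta\in V$ and $C$ is symmetric and vanishes on $V^\perp$. Then $|\beta|,\|C\|\le\rho$. Admissibility says that $T(x_u,x_u)=T(x_u,1)$, which expands to
\begin{equation}\label{eqdiag}
\sigma^2C_{uu}=(1-2p)\sigma\beta_u+o(1).
\end{equation}

Let $g$ be a centred Gaussian vector with covariance $\sigma^2(C+\rho I)$, and let $\bar g$ be $g$ with each coordinate clipped to $[-\gamma/2,\gamma/2]$. Both are centred. The Gaussian Poincar\'e inequality and Chebyshev's inequality give, for all $a\in\R^U$,
\[
\E\ip a{g-\bar g}^2\le\rho\sum_ua_u^2\Pr[|g_u|>\gamma/2]=O(\rho^2)|a|^2.
\]
Hence $\E\bar g\bar g^\top=\sigma^2(C+\rho I)+O(\rho^{3/2})$ in operator norm.

Given $g$, let $x$ have independent Bernoulli coordinates with means $p+\sigma\beta_u+\bar g_u$. These lie in $[0,1]$ when $\rho\le\gamma/2$. Then $\E x=p\one+\sigma\beta$. The matrix $\E(x-p\one)(x-p\one)^\top$ agrees with $\sigma^2\beta\beta^\top+\E\bar g\bar g^\top$ off the diagonal, and has diagonal entries $\sigma^2+(1-2p)\sigma\beta_u$. Deleting a diagonal at most doubles an operator norm, so by \eqref{eqdiag} this matrix is $\sigma^2(I+C)+O(\rho^{3/2})+o(1)$. Evaluating $\varphi$ by its affine formula, we get
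\begin{equation}\label{eqapprox}
\E\varphi(x)^2=T(\varphi,\varphi)+O(\rho^{3/2})+o(1)
\end{equation}
uniformly over unit forms $\varphi$. Also $\E\varphi(x)^4=O(1)$, by Gaussian concentration for $\ip a{\bar g}$ and Hoeffding's inequality given $g$.

We now move $x$ into $\mathcal B$ while preserving \eqref{eqapprox}. By Chebyshev's inequality, with probability $1-o(1)$ the number of heavy ones is within $N^{3/4}$ of $pN$ and at least $|R|/4$ light coordinates are zero. Condition on this event. By the fourth moment bound, the left side of \eqref{eqapprox} changes by $o(1)$.

Next flip fewer than $q$ uniformly chosen light zeros, so that the number of light ones is congruent to $k$ modulo $q$. By Cauchy--Schwarz, the change in $\varphi$ has second moment $O(q^2/|R|)=o(1)$.

Finally flip $j\le2N^{3/4}$ uniformly chosen heavy ones, or heavy zeros, to make the mass $k$. The pool $H'$ from which they are drawn has size $\Omega(N)$. Given $x$, the change in $\sigma\varphi$ has second moment at most
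\[
\frac{j^2}{|H'|^2}\Big(\sum_{u\in H'}a_u\Big)^2+\frac{j}{|H'|}.
\]
Since $a\in V$, the inner sum is $\pm\sum_{u\in H}a_u(x_u-p)$, which has second moment $O(1)$. So this change is also $o(1)$ in mean square.

We now have a random element of $\mathcal B$ satisfying \eqref{eqapprox}. Apply Theorem~\ref{thmtools}(3) to the vector in $\R\oplus V$ representing $\varphi\mapsto\varphi(x)$, whose squared length is $O(N)$. This gives $\|A-T\|_*=O(\rho^{3/2})+o(1)$, which is at most $\rho/8$ for a small enough $\rho$.
\end{IEEEproof}

\begin{lemma}\label{lemabsorb}
There is a sum $S$ of at most $2^{O(\log^2v)}$ matrices $xx^\top$, with $x\in\mathcal B$ and repetitions allowed, having the following property. Let $E$ be an admissible integer matrix with integer weight and entries of size at most $v^2$. Then $S+E$ is a non-negative combination of $O(N\log^3v)$ matrices $xx^\top$, $x\in\mathcal B$.
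\end{lemma}

\begin{IEEEproof}
A \emph{move} is a vector $d\in\{0,\pm1\}^U$ with $\ip md=0$, supported on at most $\gamma N/8$ heavy and $2q$ light points. For moves $d,d'$ with disjoint supports, there is a vector $y$, depending only on the supports, such that all four vectors $x_{\pm\pm}=y\pm d/2\pm d'/2$ lie in $\mathcal B$. Indeed, set $y=1/2$ on the supports. This uses an integer mass of at most $k/2$. The rest can be made up from fewer than $q$ other light points and at most $k/q$ other heavy points. With $d\odot d'=dd'^\top+d'd^\top$,
\begin{align}
x_{++}x_{++}^\top+x_{--}x_{--}^\top&=2yy^\top+\tfrac12(dd^\top+d\odot d'+d'd'^\top),\label{eqpair}\\
x_{++}x_{++}^\top+x_{--}x_{--}^\top-x_{+-}x_{+-}^\top-x_{-+}x_{-+}^\top&=d\odot d'.\label{eqtrade}
\end{align}
We also use a binary expansion. An integer vector $z$ with sum zero and $\|z\|_\infty\le2^\ell$ can be written as $\sum_{i=0}^\ell2^iz_i$, with each $z_i$ a $\{0,\pm1\}$-vector of sum zero supported within the support of $z$. For $\ell=0$ this is trivial. Otherwise $z$ has an even number of odd coordinates. Let $z_0$ be $+1$ on half of them and $-1$ on the other half, and continue with $(z-z_0)/2$.

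We reserve elements of $\mathcal B$, with multiplicities that do not depend on $E$, and let $S$ be the corresponding sum. Given $E$, we alter the reserved collection in three steps. The \emph{error} is the part of $E$ that the alterations have not yet produced. It is admissible throughout. In Steps 1 and 3 we add a signed combination of matrices $xx^\top$ from a fixed list, with coefficients of size at most $2^{O(\log^2v)}$. Reserving each listed vector with a large enough multiplicity keeps all coefficients non-negative.

\emph{Step 1: the diagonal.} Fix \emph{anchors} $u_0\in H$ and $r_0\in R$. For any other point $a$, let $d_a=e_a-e_{u_0}$ if $a$ is heavy and $d_a=e_a-e_{r_0}$ if $a$ is light. Remove $(\wt E)x_0x_0^\top$ from the error, for a fixed $x_0\in\mathcal B$. The diagonal is now an integer vector orthogonal to $m$. It is an integer combination, with coefficients $v^{O(1)}$, of the moves $d_a$ and one move $e_{u_0}-\one_{R'}$, where $R'\subseteq R$ has size $q$. Each of these is a difference $x-x'$ of fixed elements of $\mathcal B$, and hence is the diagonal of $xx^\top-x'x'^\top$. So $O(N)$ fixed vectors clear the diagonal, leaving an integer error with entries $v^{O(1)}$.

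\emph{Step 2: all but a sparse set of entries.} Label $H\setminus\{u_0\}$ by $0,\dots,N-2$. For a point $a$ that is not an anchor, let $I_a=\{0,\dots,a-1\}$ if $a$ is heavy and $I_a=\{0,\dots,N-2\}$ if $a$ is light. Partition $I_a$ into its maximal dyadic intervals $W$ of length at most $\gamma N/8$, and call each $(a,W)$ a \emph{task}. There are $O(N\log v)$ tasks. The task $(a,W)$ \emph{owns} the pairs $\{a,w\}$ with $w\in W$.

Every pair that avoids the anchors and is not inside $R$ has exactly one owner. A pair $w<a'$ inside a dyadic interval $W$ is owned by a task with a strictly shorter interval, because that interval contains $w$ but not $a'$.

We process tasks with $|W|\ge2$ in decreasing order of $|W|$. Suppose that, on reaching a given length, the error entries have size at most a number $\beta$ known in advance. Let $\ell=\lceil\log_2(v\beta)\rceil$. For each task $(a,W)$ of this length, fix a $\pm1$-vector $s_0$ on $W$ with sum zero. For each $0\le i\le\ell$, reserve the four vectors $y\pm d_a/2\pm s_0/2$ with multiplicity $2^i$.

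Let $z$ be the vector on $W$ with sum zero that agrees with row $a$ of the error except possibly at $\min W$. Expand it as $\sum_{i\le\ell}2^iz_i$. Each $z_i$ has an even number of zeros on $W$, so $z_i=(s+s')/2$ for two $\pm1$-vectors $s,s'$ on $W$ with sum zero. Replace the $i$th reserved quadruple by $y\pm(d_a+s)/2$ and $y\pm(d_a+s')/2$. By \eqref{eqpair}, this adds
\[
2^i\,d_a\odot z_i+2^i\big(\tfrac12(ss^\top+s's'^\top)-s_0s_0^\top\big).
\]
Summed over $i$, the first terms clear all pairs owned by the task except $\{a,\min W\}$. The only other pairs they change contain an anchor. The second terms are integer matrices on $W\times W$ with zero diagonal, so they affect only pairs owned by shorter tasks. Hence no cleared pair is disturbed later.

After all tasks of this length, the error entries have size at most $v^4\beta$. There are $O(\log v)$ lengths, so $\beta\le2^{O(\log^2v)}$ throughout. This step therefore involves $O(N\log^3v)$ vectors. It leaves an error supported on a fixed set of $O(N\log v)$ pairs: those containing an anchor, those inside $R$, and the pairs $\{a,\min W\}$.

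\emph{Step 3: the sparse remainder.} Call the error $E'$ and put $F_{uw}=m_um_wE'_{uw}$. By admissibility, $F$ has zero row sums, as well as zero diagonal. Fix three points, named $1,2,3$. Clear each pair $\{u,w\}$ of the sparse set that avoids $1$ and $2$ with a multiple of $(e_u-e_1)\odot(e_w-e_2)$. Now $F_{u1}=-F_{u2}$ for $u\ne1,2$. For $u\ne1,2,3$, clear these two entries with a multiple of $(e_u-e_3)\odot(e_1-e_2)$. What remains is a symmetric $3\times3$ matrix with zero diagonal and zero row sums, which is zero.

Thus $E'$ is a combination, with coefficients of size at most $2^{O(\log^2v)}$, of $O(N\log v)$ fixed matrices
\[
(e_u/m_u-e_{u'}/m_{u'})\odot(e_w/m_w-e_{w'}/m_{w'})
\]
on four distinct points. A factor whose two points have equal mass is a multiple of a move. If $u$ is heavy and $u'$ is light, take a fresh set $R'$ of $q$ light points and write
\[
e_u-qe_{u'}=(e_u-\one_{R'})+(\one_{R'}-qe_{u'}).
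\]
By binary expansion this is a combination of $O(\log q)$ moves. We use disjoint sets $R'$ for the two factors. Then \eqref{eqtrade} expresses $E'$ through $O(N\log^3v)$ fixed vectors, as required.
\end{IEEEproof}

\begin{proposition}\label{propcomplete}
Let $T$ be admissible of weight one, with $\|T-I_*\|_*\le\rho/4$. Suppose its entries are rational with a common denominator at most $v^{O(1)}$. Then $T$ is a convex combination of $O(N\log^4v)$ matrices $xx^\top$, $x\in\mathcal B$.
\end{proposition}

\begin{IEEEproof}
Add copies of one matrix $xx^\top$ to $S$ so that $L$ divides $\wt S$. Choose an integer $\Theta\le2^{O(\log^2v)}$, divisible by $L$ and by the denominator of $T$, and so large that
\[
T_0=\frac{\Theta T-S}{\Theta-\wt S}
\]
has $\|T_0-I_*\|_*\le\rho/2$. Put $M_0=(\Theta-\wt S)/L$, a positive integer.

We construct positive integers $M_i$ and admissible matrices $T_i$ of weight one, such that $LM_iT_i$ is an integer matrix and $\|T_i-T_0\|_*\le\rho/8$. While $M_i\ge2$, put $j_i=\lfloor M_i/2\rfloor$, $M_{i+1}=M_i-j_i$, and
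\[
T_i'=T_0+(M_i/j_i)(T_i-T_0).
\]
Since $M_i/j_i\le3$, Lemma~\ref{lemapprox} applies to $T_i'$ and gives an average $A_i$. Define $T_{i+1}$ by $M_{i+1}T_{i+1}=M_iT_i-j_iA_i$. Then $M_{i+1}(T_{i+1}-T_0)=j_i(T_i'-A_i)$, so the stated properties persist.

After $r=O(\log^2v)$ rounds we have $M_r=1$, and
\[
\Theta T=(S+LT_r)+\sum_{i<r}j_iLA_i.
\]
The matrix $LT_r$ is integral and admissible, with weight $L$ and entries $O(L)$. So Lemma~\ref{lemabsorb} represents the first term. The sum uses at most $rL=O(N\log^4v)$ vectors. Comparing weights shows that, after division by $\Theta$, the coefficients add up to one.
\end{IEEEproof}

\section{Sufficiency of $v+o(v)$ blocks}

We can now combine the two constructions.

\begin{theorem}\label{thmdesign}
For every $\gamma>0$ there are $c>0$ and $v_0$ such that, for all integers $v\ge v_0$ and $\gamma v\le k\le(1-\gamma)v$, there is a weighted $(v,k)$-design with at most
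\[
v+v\exp\big(-(\log v)^c\big)
\]
blocks. The weights may be taken rational, so there is a BIBD with parameters $v,k$ and at most this many distinct blocks.
\end{theorem}

\begin{IEEEproof}
We may assume $\gamma\le1/4$ and, by complementing blocks, $k\le v/2$. Let $\Sigma=\E xx^\top$, where $x$ is the indicator of a uniformly random $k$-set. A distribution on $k$-sets is a weighted design precisely when its second moment matrix is $\Sigma$. This matrix is $\sigma_*^2I$ plus a multiple of $\one\one^\top$, where $\sigma_*^2=\sigma^2v/(v-1)$. So $\Sigma=\sigma_*^2(I-\Pi)+\Pi\Sigma\Pi$.

Give each row of the matrix $X$ from Proposition~\ref{propmain} the weight $\omega=\sigma_*^2/(n_0|G|\eta)$. The total weight is $w=\sigma_*^2n_1/(\eta n_0)$. By Lemmas~\ref{lemfunction} and~\ref{lemarray},
\begin{equation}\label{eqleft}
1-w=\frac{1+O(1/K)}{q},
\end{equation}
which is positive for large $K$. Put
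\[
\widetilde T=\frac{\Sigma-\omega X^\top X}{1-w}.
\]
By \eqref{eqflat}, $\widetilde T=\Pi\widetilde T\Pi$. Its entries therefore depend only on the images in $U$ of the two points, and define a $U\times U$ matrix $T$. Both $\Sigma$ and $X^\top X$ are combinations of matrices $xx^\top$ for $k$-sets $x$, so $T$ is admissible of weight one. Since $\eta|G|$ is an integer, $T$ has a common denominator at most $v^{O(1)}$.

Let $\varphi$ be a unit form on $\R^U$, with coordinates $(a_0,a)$ and $a=(a_H,a_R)$. Lift it to $\R^v$ by replacing each heavy coordinate with the average over its fibre. The lifted coefficient vector $\bar a$ has $|\bar a_\fib|^2=|a_H|^2/q$ and $\ip{\bar a}\one^2\le|R|$. On a uniformly random $k$-set, the lifted form has second moment
\[
a_0^2+\frac v{v-1}\Big(|\bar a|^2-\frac{\ip{\bar a}\one^2}v\Big)=a_0^2+|a_R|^2+\frac{|a_H|^2}q+O(|R|/v).
\]
Subtracting $w$ times \eqref{eqquiet} gives
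\[
(1-w)\,T(\varphi,\varphi)=(1-w)(a_0^2+|a_R|^2)+\frac{|a_H|^2}q+O\Big(\frac1{Kq}\Big).
\]
With \eqref{eqleft}, this shows that $\|T-I_*\|_*=O(1/K)$. Neither the implied constant nor $\rho$ depends on $K$, so we can fix $K$ to make this at most $\rho/4$.

Proposition~\ref{propcomplete} now writes $\widetilde T$ as the second moment matrix of a distribution on $O(N\log^4v)$ sets of size $k$. Give these sets total weight $1-w$ and add the rows of $X$. The result has second moment matrix exactly $\Sigma$. Its number of blocks is at most
\[
n_1|G|+O(N\log^4v)\le v\Big(1+O(h2^{-h})+O\Big(\frac{\log^4v}q\Big)\Big).
\]
Since $\log q=\Omega((\log v)^{1/(9K)})$, the bound follows with $c=1/(10K)$. The valid weights on these blocks form a non-empty rational polytope, which contains a rational point.
\end{IEEEproof}

\begin{theorem}\label{thmldp}
For every $\eps_0>0$ there are $c>0$ and $v_0$ such that, for all $v\ge v_0$ and $0<\eps\le\eps_0$,
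\[
v\le b^*(v,\eps)\le v+v\exp\big(-(\log v)^c\big).
\]
For every fixed $\eps>0$, the communication complexity of optimal estimation is therefore
\begin{enumerate}
\item exactly $\lceil\log_2v\rceil$ bits for all $v$ outside a set of natural density zero,
\item at most $\lceil\log_2v\rceil+1$ bits for all sufficiently large $v$, and
\item exactly $\log_2v+1$ bits when $v$ is a sufficiently large power of two.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
An optimal size is within $1$ of $v/(e^\eps+1)$, so Theorem~\ref{thmdesign} applies with $\gamma=1/(2e^{\eps_0}+2)$. Lemma~\ref{lemldp} gives the bounds on $b^*$, and with them the second claim. For $2^{j-1}<v\le2^j$, the upper bound exceeds $2^j$ only if $2^j-v<v\exp(-(\log v)^c)$. The proportion of such $v$ in this range tends to zero with $j$, which proves the first claim. The third follows from the second and Proposition~\ref{proptwo}.
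\end{IEEEproof}

Symmetrical designs cannot account for the first claim. For even $v$, they require $k(v-k)/(v-1)$ to be a perfect square. At an optimal size this quantity is $ve^\eps/(e^\eps+1)^2+O(1)$, so at most $O_\eps(\sqrt x)$ even numbers $v\le x$ qualify. For almost every even $v$, optimal error is thus achieved with the minimum number of bits although no symmetrical BIBD of an optimal block size exists.

\section{Future work}

Our result is asymptotic. The exponent $c$ is small and the threshold $v_0$ is very large, so the construction is not a practical protocol. A small, explicit family with fast encoding and decoding would be valuable. We also do not know the true order of $b^*(v,\eps)-v$, which determines how far below a power of two the extra bit can be needed.

We have assumed that $\eps$ is bounded. Some restriction on $k/v$ is necessary in Theorem~\ref{thmdesign}, since for $k\ge2$ covering all pairs takes at least $v(v-1)/(k(k-1))$ blocks. We conjecture that $v+o(v)$ blocks suffice whenever $k\le v/2$ and $k/\sqrt v\to\infty$, which corresponds to $e^\eps=o(\sqrt v)$.

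Finally, all but $o(v)$ of the rows in our construction receive the same weight. It is natural to ask whether the weights can be removed altogether, that is, whether the divisibility conditions and $b\ge(1+\delta)v$ guarantee a BIBD of density $k/v\in[\gamma,1-\gamma]$ once $v$ is large.

\begin{thebibliography}{99}
\bibitem{klnrs} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, ``What can we learn privately?'' \emph{SIAM J. Comput.}, vol. 40, 2011.
\bibitem{yb19} M. Ye and A. Barg, ``Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$,'' \emph{Electron. J. Stat.}, vol. 13, 2019.
\bibitem{park} H.-Y. Park, S.-H. Nam, and S.-H. Lee, ``Exactly optimal and communication-efficient private estimation via block designs,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 5, pp. 123--134, 2024.
\bibitem{gentle} A. Gentle, ``Necessity of block designs for optimal locally private distribution estimation,'' in \emph{Proc. IEEE Information Theory Workshop}, 2025.
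\bibitem{pan} M. Pan, ``Strict optimality of frequency and distribution estimation under local differential privacy,'' arXiv:2603.11523, 2026.
\bibitem{wang} S. Wang et al., ``Mutual information optimally local private discrete distribution estimation,'' arXiv:1607.08025, 2016.
\bibitem{yb18} M. Ye and A. Barg, ``Optimal schemes for discrete distribution estimation under locally differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{chai} J. Chai and T. K. Nayak, ``Minimax randomized response methods for protecting respondent's privacy,'' \emph{Comm. Statist. Theory Methods}, vol. 52, pp. 3429--3451, 2023.
\bibitem{asz} J. Acharya, Z. Sun, and H. Zhang, ``Hadamard response: Estimating distributions privately, efficiently, and with little communication,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{fnnt} V. Feldman, J. Nelson, H. Nguyen, and K. Talwar, ``Private frequency estimation via projective geometry,'' in \emph{Proc. ICML}, 2022.
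\bibitem{ps} M. B. Paterson and D. R. Stinson, ``An introduction to local differential privacy protocols using block designs,'' arXiv:2602.02744, 2026.
\bibitem{fh} W. Foody and A. Hedayat, ``On theory and applications of BIB designs with repeated blocks,'' \emph{Ann. Statist.}, vol. 5, pp. 932--945, 1977.
\bibitem{wynn} H. P. Wynn, ``Convex sets of finite population plans,'' \emph{Ann. Statist.}, vol. 5, 1977.
\bibitem{hl} A. Hedayat and S.-Y. R. Li, ``The trade-off method in the construction of BIB designs with variable support sizes,'' \emph{Ann. Statist.}, vol. 7, pp. 1277--1287, 1979.
\bibitem{dillon} J. F. Dillon, ``Elementary Hadamard difference sets,'' Ph.D. dissertation, University of Maryland, 1974.
\bibitem{seberry} J. Seberry Wallis, ``On the existence of Hadamard matrices,'' \emph{J. Combin. Theory Ser. A}, vol. 21, 1976.
\bibitem{craigen} R. Craigen, ``Signed groups, sequences, and the asymptotic existence of Hadamard matrices,'' \emph{J. Combin. Theory Ser. A}, vol. 71, 1995.
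\bibitem{paley} R. E. A. C. Paley, ``On orthogonal matrices,'' \emph{J. Math. and Phys.}, vol. 12, 1933.
\bibitem{keevash} P. Keevash, ``The existence of designs,'' arXiv:1401.3665, 2014.
\bibitem{kov} P. Kairouz, S. Oh, and P. Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{mann} H. B. Mann, ``Difference sets in elementary Abelian groups,'' \emph{Illinois J. Math.}, vol. 9, 1965.
\bibitem{bdgl} N. Bansal, D. Dadush, S. Garg, and S. Lovett, ``The Gram--Schmidt walk: A cure for the Banaszczyk blues,'' in \emph{Proc. STOC}, 2018. Numbering as in arXiv:1708.01079.
\bibitem{davenport} H. Davenport, \emph{Multiplicative Number Theory}, 3rd ed. Springer, 2000.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\end{thebibliography}

\end{document}
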